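# How Many Convex Cells Does an LMI Relaxation Need to Verify a Control Lyapunov Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control Lyapunov function (CLF) for a switched system must decrease, at each state, along some mode. Ravanbakhsh and Sankaranarayanan check this condition with an LMI relaxation and suggest decomposing the state space when the relaxation is too coarse. We determine how many convex, possibly overlapping, cells this takes.

For linear plants with a fixed number $m\ge3$ of modes and a quadratic CLF of small normalized margin $\epsilon$, the worst-case number is $\epsilon^{-(m-2)/2}$, up to a factor polylogarithmic in $1/\epsilon$. The upper bound is independent of the state dimension and uses polyhedral cones with the lowest-order LMI. The lower bound holds for every convex relaxation in lifted variables and every $C^2$ CLF with a positive definite Hessian at the origin. For nonlinear plants, independence of the dimension fails: a two-mode quintic plant with $n$ states and a quadratic CLF needs $e^{n/12}$ cells, whichever $C^1$ CLF is used.

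## I. Introduction

This article asks how far state-space decomposition can improve the LMI-based synthesis of switching controllers in [1]. That method alternates between proposing a CLF and searching for a state at which no mode decreases it. The search is made convex by replacing the state with a positive semidefinite matrix. The relaxation admits spurious counter-examples, and the evaluation in [1] proposes decomposing the state space as a remedy. The cost of the remedy is left open.

A convex relaxation can accept a cell only if one constant mixture of the modes works throughout the cell. Raising the order of the relaxation does not change this, so the number of cells is a cost in its own right. For a linear plant with $n$ states and margin $\epsilon$, a grid of directions gives $(C/\epsilon)^{n-1}$ cells. With two modes, the S-lemma shows that one cell is enough. We find the corresponding law for every fixed number of modes. Our contributions are the following.

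1. For linear plants with $m$ modes and small margin $\epsilon$, we construct a cover by $\epsilon^{-(m-2)/2}\log^{O_m(1)}(1/\epsilon)$ polyhedral cones on which the LMI succeeds, whatever the dimension (Theorem 1). The key step is an extension of the S-lemma to any number of quadratic forms (Theorem 2).
2. We show that the exponent is optimal, even if the quadratic CLF may be replaced by any $C^2$ function with a positive definite Hessian at the origin (Theorem 3).
3. We give a two-mode polynomial plant that needs exponentially many convex cells for every $C^1$ CLF (Theorem 4).

### A. Related Work

A stable convex combination of linear modes yields a quadratic CLF [2]. Feron [3] proved the converse for two modes using the S-lemma, which fails for three forms [4]. Extensions to more forms, and descriptions of convex hulls by aggregation, impose further hypotheses such as a definite linear combination [5]–[7]. Applying the S-procedure cell by cell is standard [8], and sufficiently fine partitions give an exact stabilizability test for planar discrete-time systems [9]. We know of no earlier determination of the number of cells needed.

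Multipliers with boundedly many eigenvalues of the wrong sign go back to Hestenes and McShane [10] and Arutyunov [11]. Step 1 of our upper bound is a version of their result. Bundles of positive eigenspaces are central to the work of Agrachev and Lerario [12]. Theorem 2 uses these bundles to confine the multipliers to a hypersurface. Our counting borrows Dudley's pairing of positions with normals [13] and the balancing of primal and dual volumes in [14].

A fixed number of quadratic constraints can be decided in polynomial time by algebraic methods [15], which do not produce convex cells. Lower bounds such as [16] concern the complexity of the Lyapunov function under arbitrary switching. Ours concern verification and allow templates of any degree.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\pi_W$ for the orthogonal projector onto a subspace $W$. For a symmetric matrix $T$, let $T[x]=x^TTx$. The matrix $T_+$ is obtained by replacing the negative eigenvalues of $T$ with zero. The probability simplex in $\mathbb R^m$ is $\Delta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$.

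### B. System Model

A plant $\Psi$ has polynomial modes $\dot x=f_q(x)$, $q=1,\dots,m$, on the region $P=[-1,1]^n$. For a $C^1$ function $V$ and $\lambda\in\Delta$, put $\dot V_q=\nabla V\cdot f_q$ and $\dot V_\lambda=\sum_q\lambda_q\dot V_q$.

We call $V$ a CLF if $V(0)=0$ and both $V>0$ and $\min_q\dot V_q<0$ hold on $P\setminus\{0\}$. It is *nondegenerate* if it is $C^2$ and $\nabla^2V(0)\succ0$. This includes every polynomial CLF bounded below by a positive multiple of $\|x\|^2$.

**Definition 1 (Margin).** A linear plant $f_q(x)=A_qx$ has *margin* $\epsilon>0$ if $\|A_q\|\le1$ for all $q$ and
$$\min_q\ x^TA_qx\le-\epsilon\|x\|^2\quad\text{for all }x .$$

Any linear plant with a quadratic CLF takes this form after a linear change of coordinates and a rescaling of time. The CLF becomes $V=\|x\|^2/2$, which is non-zeno in the sense of [1]. We then have $\dot V_\lambda(x)=S(\lambda)[x]$, where $S(\lambda)=\sum_q\lambda_qS_q$ and $S_q=(A_q+A_q^T)/2$.

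### C. Problem Statement

A *convex relaxation* on a cell $C$ lifts each $x\in C\setminus\{0\}$ to a point $Z(x)$ of a convex set $\mathcal Z$. It uses linear functionals $F_q$ with $\langle F_q,Z(x)\rangle\ge\dot V_q(x)$, where the inequality leaves room for a required decay term. It *accepts* the cell if no $Z\in\mathcal Z$ has $\langle F_q,Z\rangle\ge0$ for all $q$. The decrease test of [1] has this form, for any choice of monomials.

**Definition 2 (Cell number).** A convex set $C\subseteq P$ is *admissible* for a CLF $V$ if some $\lambda\in\Delta$ satisfies $\dot V_\lambda\le0$ on $C$. The least number of admissible sets that cover $P$ is $N(\Psi,V)$.

Every accepted convex cell is admissible. Indeed, the convex set $\{(\langle F_q,Z\rangle)_q:Z\in\mathcal Z\}$ misses the nonnegative orthant, and a separating hyperplane supplies $\lambda$. Lower bounds on $N$ therefore apply to all convex relaxations.

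**Example 1.** Let $v_1,v_2,v_3$ be planar unit vectors at angles $0^\circ,60^\circ,120^\circ$, and let $A_q=v_qv_q^T-\frac13I$. This plant has margin $1/12$. Every mixture of its modes has a positive eigenvalue, so $N(\Psi,V)>1$ for every CLF.

**Problem 1.** Determine $N_m(\epsilon)=\sup_\Psi\min_VN(\Psi,V)$. Here $\Psi$ ranges over linear plants of all dimensions with $m$ modes and margin $\epsilon$, and $V$ ranges over nondegenerate CLFs.

## III. Constructing the Decomposition

**Theorem 1.** *For each $m\ge2$ there are $C_m,\epsilon_m>0$ with the following property. For every linear plant with $m$ modes and margin $\epsilon\le\epsilon_m$, the space $\mathbb R^n$ is covered by at most*
$$\epsilon^{-(m-2)/2}\log^{C_m}(1/\epsilon)$$
*cones of the form $\{x:|a_j^Tx|\le b^Tx,\ j=1,\dots,m^2\}$, each of which has a multiplier $\lambda\in\Delta$ with*
$$S(\lambda)+\sum_j(bb^T-a_ja_j^T)\preceq-\tfrac\epsilon4I. \tag{1}$$

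All proofs are in the Appendix. On such a cone, $Z=xx^T$ satisfies the linear constraints $\langle bb^T-a_ja_j^T,Z\rangle\ge0$. By (1), every $Z\succeq0$ satisfying them has $\min_q\langle S_q,Z\rangle\le-\frac\epsilon4\operatorname{tr}Z$. Thus the lowest-order LMI verifies a quarter of the margin.

The construction rests on the following statement.

**Theorem 2.** *Let $K\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. Let $T(u)$ be a symmetric $n\times n$ matrix, affine in $u$, with $\min_{u\in K}T(u)[v]\le0$ for all $v$. Put*
$$\Gamma=\partial K\cup\{u\in K:\det T(u)=0\}.$$
*For every continuous $y:K\to\mathbb R^n$ there is $u\in\Gamma$ with $T(u)_+\,y(u)=0$.*

Taking $y$ constant shows that the subspaces $\ker T(u)_+$, $u\in\Gamma$, cover $\mathbb R^n$. On each of them a single multiplier works. If $d=1$ and $\det T\not\equiv0$, there are finitely many such subspaces, so one is the whole space. This recovers the S-lemma.

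For $m$ modes, $\Gamma$ typically has dimension $m-2$. We sample it at resolution about $\sqrt\epsilon$ in suitable coordinates and thicken the subspaces into cones.

## IV. Lower Bounds

### A. Linear Plants

One might hope to save cells by synthesizing a different CLF. In the worst case this does not help.

**Theorem 3.** *For each $m\ge3$ there is $c_m>0$ such that, for all sufficiently small $\epsilon$, some linear plant $\Psi$ with $m$ modes, margin $\epsilon$ and $O(\epsilon^{-(m-2)/2})$ states satisfies*
$$N(\Psi,V)\ge c_m\,\epsilon^{-(m-2)/2}$$
*for every nondegenerate CLF $V$.*

The plant has two parts. A large part confines the useful multipliers to a ball of dimension $m-1$. A small part needs multipliers near every point of the boundary of that ball. The small part also rotates, which forces the quadratic term of the CLF there to be almost Euclidean.

Theorems 1 and 3 settle the exponent in Problem 1: for fixed $m\ge3$,
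$$N_m(\epsilon)=\epsilon^{-(m-2)/2+o(1)}\qquad(\epsilon\to0).$$

### B. Extension to Nonlinear Plants

The method of [1] also applies to polynomial plants. For these, no analogue of Theorem 1 holds.

**Theorem 4.** *Let $n=2k$, $x=(y,z)\in\mathbb R^k\times\mathbb R^k$, $a=\|y\|^2$ and $b=\|z\|^2$. Consider the two modes $\dot x=g_q(x)\,x$, where*
$$g_1=a(a-b)-\tfrac18(a+b)^2,\qquad g_2=b(b-a)-\tfrac18(a+b)^2 .$$
*Then $\|x\|^2/2$ is a CLF with $\min_q\dot V_q\le-\|x\|^6/8$, but $N(\Psi,V)\ge e^{n/12}$ for every CLF $V$.*

## V. Conclusion

For linear plants with a quadratic CLF, each mode beyond the second multiplies the worst-case number of convex cells by about $\epsilon^{-1/2}$, and the number is bounded independently of the dimension. For polynomial plants, two modes can already require exponentially many cells.

A polylogarithmic gap remains between Theorems 1 and 3. Our cones depend on the candidate CLF and may overlap, and we do not obtain a branching tree of the same size. Checking that they cover the space is a query in linear arithmetic, whose cost we have not bounded.

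## Appendix: Proofs

### Proof of Theorem 2

Suppose that $\sigma(u)=T(u)_+y(u)$ has no zero on $\Gamma$. Then $T(u)_+\ne0$ throughout $K$. Otherwise, a boundary point of the compact set $\{u\in K:T(u)\preceq0\}$ would be such a zero.

Let $E_u$ be the range of $T(u)_+$. Over the open set $K\setminus\Gamma$, these spaces form a smooth vector bundle of locally constant rank $r\ge1$. The zeros of $\sigma$ form a compact subset of $K\setminus\Gamma$. By smoothing and the transversality theorem, we may alter $\sigma$ on a compact subset of $K\setminus\Gamma$ so that it is smooth near its zeros and transverse to the zero section. It remains continuous, with $\sigma(u)\in E_u$. Define
$$\mathcal M=\{(u,l)\in K\times\mathbb{RP}^{n-1}:\ \sigma(u)\in l\subseteq E_u\}.$$

Where $\sigma\ne0$, this is the graph of a continuous map. Near a zero, transversality gives coordinates in which $\sigma$ is the projection onto the first $r$ coordinates. There $\mathcal M$ is an open part of
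$$\{(a,l)\in\mathbb R^r\times\mathbb{RP}^{r-1}:a\in l\}\times\mathbb R^{d-r},$$
which is a $d$-manifold without boundary. Hence $\mathcal M$ is a compact topological $d$-manifold, and its boundary projects homeomorphically onto $\partial K$.

Write $T(u)[l]$ for the value at a unit vector of $l$. This is positive on $\mathcal M$, so it is at least some $\gamma>0$ there. For each line $l$, some interior point $u$ of $K$ has $T(u)[l]<\gamma$. Since $T$ is affine, a partition of unity gives a continuous map $\varphi:\mathbb{RP}^{n-1}\to\operatorname{int}K$ with $T(\varphi(l))[l]<\gamma$. In particular, $\varphi(l)\ne u$ on $\mathcal M$.

Send $(u,l)$ to the point where the ray from $\varphi(l)$ through $u$ leaves $K$. This retracts $\mathcal M$ onto $\partial\mathcal M\cong\partial K$. No such retraction exists, because the nonzero mod 2 fundamental class of $\partial\mathcal M$ vanishes in $H_{d-1}(\mathcal M;\mathbb Z_2)$. ∎

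### Proof of Theorem 1

Put $k=m^2$ and $L=\log(1/\epsilon)$. Throughout, $\epsilon$ is small in terms of $m$.

**Step 1: Multipliers with few positive eigenvalues.** By Theorem 2 on $\Delta$, the subspaces $\ker(S(\lambda)+\epsilon I)_+$ cover $\mathbb R^n$. Let $\Lambda$ be the compact set of $\lambda$ for which this subspace has codimension at most $m-1$.

The other subspaces fill a semialgebraic set of dimension at most $(m-1)+(n-m)<n$. The union over $\Lambda$ is therefore dense. It is also closed, so it is all of $\mathbb R^n$. Thus $\min_{\lambda\in\Lambda}S(\lambda)[x]\le-\epsilon\|x\|^2$ for all $x$.

Let $K=\operatorname{conv}\Lambda$ and $d=\dim K\le m-1$. If $d=0$, one cone with $a_j=b=0$ suffices. Otherwise, John's theorem gives affine coordinates $u\in\mathbb R^d$ in which $K$ lies between the centered balls of radii $1$ and $d$. Set
$$T(u)=S(u)+\tfrac34\epsilon I,\qquad K'=(1-\epsilon/8)K.$$
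Then $\|T\|\le2$ on $K$, so $T$ is $2$-Lipschitz. Moreover:

- **(T1)** For each $u\in K$, $T(u)\preceq-\frac\epsilon4I$ on a subspace of codimension at most $k$. To see this, write $u$ as a convex combination of $m$ points of $\Lambda$ and intersect their subspaces.
- **(T2)** $\min_{u\in K'}T(u)[x]\le0$ for all $x$, because $-(1-\epsilon/8)\epsilon+\epsilon/8\le-3\epsilon/4$.

For $0\le r\le k$, define
$$G_r(u)=\max\{\operatorname{tr}(XT(u)):0\preceq X\preceq I,\ \operatorname{tr}X\le r\},\qquad F=\sum_{r=1}^kG_r.$$
These functions are convex and $O(1)$-Lipschitz. A maximizer for $G_r(u)$ is the projector $\Pi_r(u)$ onto the top $r$ eigenvectors, omitting those with nonpositive eigenvalues. Ties are broken arbitrarily.

**Step 2: Pieces on which $F$ is nearly affine.** We cover $K'$ by finitely many relatively open *pieces* $\tau$. Each has a height $h=h_\tau\in[\epsilon/8,1]$, an invertible affine chart $\xi\mapsto u(\xi)$ and an affine function $\ell$, with these properties:

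- **(a)** The piece lies in the image of $\{\|\xi\|\le1\}$. For $\|\xi\|\le2d$, we have $u(\xi)\in K$ and $0\le\ell(\xi)-F(u(\xi))\le2h$.
- **(b)** Each piece meets $O(1)$ others. A piece meeting $\partial K'$ has $h\le\epsilon/4$.
- **(c)** $\sum_\tau h_\tau^{(d-1)/2}=O(L)$.

Let $\hat K=\{(u,t):u\in K,\ F(u)\le t\le\max_KF+4\}$. We use a self-concordant barrier [17, Ch. 2]. This is a smooth function $\Phi$ on $\operatorname{int}\hat K$ with positive definite Hessian. Write $\|v\|_z^2=\nabla^2\Phi(z)[v]$ and $D(z,r)=\{z':\|z'-z\|_z<r\}$. The barrier can be chosen so that:

- $D(z,1)\subseteq\hat K$;
- the norms at $z$ and at any $z'\in D(z,\frac12)$ differ by a factor of at most $2$;
- $\nabla\Phi(z)\cdot(z'-z)\le O(1)$ for all $z'\in\hat K$.

By the first property, a nonnegative concave function on $\hat K$ stays on $D(z,r)$, $r\le1$, between $1-r$ and $1+r$ times its value at $z$.

Let $\rho(u)$ be one minus the gauge of $K$. It is concave and $1$-Lipschitz, and $K'=\{\rho\ge\epsilon/8\}$. Lift $u\in K'$ to $z(u)=(u,F(u)+\rho(u))$, and put $\theta=1/(3d)$. Choose a maximal family of points $z_i=z(u_i)$ for which the ellipsoids $D(z_i,\theta/5)$ are disjoint.

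Two intersecting ellipsoids of radius at most $\theta$ have norms within a factor $4$. Hence the $D(z_i,\theta)$ cover $z(K')$, and a volume comparison shows that each meets $O(1)$ others. Take
$$\tau_i=\{u\in K':z(u)\in D(z_i,\theta)\},\qquad h_{\tau_i}=\rho(u_i).$$
Since $\rho\ge h_{\tau_i}/2$ on $\tau_i$, property (b) follows.

Choose the chart to map $\{\|\xi\|<3d\}$ onto the projection of $D(z_i,1)$. An ellipsoid has an affine section over its projection, so there is an affine $\ell$ with $(u(\xi),\ell(\xi))\in D(z_i,1)$ for these $\xi$. The concavity bound for $t-F(u)$ gives (a).

For (c), consider the pieces with heights in $[h,2h]$, where $h\le1$. Their disjoint ellipsoids lie in
$$Y=\{(u,t):\ \rho(u)\in[h/2,3h],\ \ t-F(u)\in[h/2,3h]\}.$$
This set has volume $O(h^2)$ and lies at distance $\Omega(h)$ from $\partial\hat K$. The third barrier property gives $\|\nabla\Phi\|=O(1/h)$ on $Y$. Since $\nabla\Phi$ is injective, the Cauchy–Schwarz inequality yields
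$$\int_Y\sqrt{\det\nabla^2\Phi}\le\sqrt{\operatorname{vol}(Y)\operatorname{vol}(\nabla\Phi(Y))}=O\big(h^{-(d-1)/2}\big).$$
Each ellipsoid contributes $\Omega(1)$ to the integral. Summing over dyadic $h$ proves (c).

**Step 3: A small subspace for each piece.** We show that each piece has a subspace $W_\tau$ of dimension $O(L^{d+2})$ with the following property. For $\|\xi\|\le1$, every unit eigenvector of $T(u(\xi))$ with eigenvalue $\mu\ge0$ is within $\epsilon^5$ of $W_\tau$.

Intersect the subspaces of (T1) at the points $\xi=\pm2d\,e_j$ to obtain $U$, of codimension $O(1)$. The convex hull of these points contains the ball of radius $2$. On that ball, the compression $T_U(\xi)$ of $T(u(\xi))$ to $U$ is at most $-\frac\epsilon4I$. Consequently,
$$\pm\big(T_U(\xi)-T_U(0)\big)\preceq-\tfrac12T_U(0)\qquad(\|\xi\|\le1).$$

Split the eigenvector as $v_1+v_2$, with $v_1\perp U$ and $v_2\in U$. Then
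$$v_2=(\mu I-T_U(\xi))^{-1}\pi_UT(u(\xi))v_1 .$$
Cover $[0,2]$ by $O(L)$ intervals $|\mu-\mu_0|\le\frac14(\mu_0+\epsilon/4)$ with $\mu_0\ge0$. On one such interval, write $\mu I-T_U(\xi)=B-E$, where $B=\mu_0I-T_U(0)$. The matrix $E$ is linear in $(\xi,\mu-\mu_0)$ and satisfies $\pm E\preceq\frac34B$.

The $j$th term of the series $(B-E)^{-1}=\sum_j(B^{-1}E)^jB^{-1}$ has norm at most $(4/\epsilon)(3/4)^j$. Truncation therefore approximates $v_2$ within $\epsilon^5$ by a vector polynomial that has degree $O(L)$ in $(\xi,\mu)$ and is linear in $v_1$. This polynomial has $O(L^{d+1})$ coefficient vectors. Let $W_\tau$ be spanned by $U^\perp$ and these vectors, over all the intervals.

**Step 4: Sampling the hypersurface.** Put $\delta=\epsilon/L^{d+3}$. For a level $s\in(0,\epsilon/4)$, define
$$\Gamma_s=\partial K'\cup\{u\in K':\det(T(u)-sI)=0\},\qquad R(u)=(T(u)-sI)_+^{1/2}.$$
Let $\Pi(u)$ be the projector onto the range of $R(u)$. We claim that, for some $s$, the set $\Gamma_s$ is a union of $\epsilon^{-(d-1)/2}L^{O(1)}$ *classes*, each inside one piece, such that
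$$\|R(u^*)(I-\Pi(u))\|^2\le\delta\quad\text{for }u,u^*\text{ in the same class.} \tag{2}$$

*Defining the classes.* Fix a piece and put $f(\xi)=(F(u(\xi))-\ell(\xi))/h$. For $u=u(\xi)\in\tau$, the affine function
$$\xi'\mapsto\frac1h\Big(\sum_r\operatorname{tr}\big(\Pi_r(u)T(u(\xi'))\big)-\ell(\xi')\Big)$$
supports $f$ at $\xi$. Let $p$ be its gradient and put $w(u)=\xi+p$. By (a), $\|w(u)\|\le3$.

Cover the ball of radius $3$ by closed grid cubes of side $\eta=\sqrt{\delta/(dh)}$. Note that $\epsilon\le\eta\le1$. Classify each $u\in\Gamma_s\cap\tau$ by a cube containing $w(u)$ and by the rank of $\Pi(u)$, which is at most $k$.

For $u,u^*$ in one class,
$$\sum_r\big(G_r(u^*)-\operatorname{tr}(\Pi_r(u)T(u^*))\big)\le h(p^*-p)\cdot(\xi^*-\xi)\le h\|w(u^*)-w(u)\|^2\le\delta.$$
Every summand is nonnegative. If the common rank is zero, (2) is trivial. If it is $r\ge1$, then $\Pi_r(u)=\Pi(u)$, and the $r$th summand equals
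$$\operatorname{tr}R(u^*)^2-\operatorname{tr}\big(\Pi(u)(T(u^*)-sI)\big)\ \ge\ \operatorname{tr}\big((I-\Pi(u))R(u^*)^2\big).$$
This proves (2).

*Counting the classes.* Choose $s$ uniformly at random. We show that each piece uses $L^{O(1)}\eta^{1-d}$ cubes in expectation. If the piece meets $\partial K'$, then $1/\eta=L^{O(1)}$ by (b), and we may count all its cubes. Suppose that it does not.

For $w\in\mathbb R^d$, let $\xi(w)$ minimize $f(\xi)+\frac12\|\xi-w\|^2$ over $\|\xi\|\le1$. This map is continuous, and $\xi(w(u))$ is the chart coordinate of $u$. Put
$$\psi_j(w)=(G_j-G_{j-1})(u(\xi(w))),\qquad 1\le j\le k.$$
This is the positive part of the $j$th eigenvalue. A cube is used only if some $\psi_j$ takes the value $s$ on it.

Define $\tilde G_r,\tilde f,\tilde\xi,\tilde\psi_j$ in the same way, with $T$ replaced by $\pi_{W_\tau}T\pi_{W_\tau}$. For $\|\xi\|\le1$, Step 3 gives $G_r-O(\epsilon^5)\le\tilde G_r\le G_r$, and so $|f-\tilde f|=O(\epsilon^4)$. Strong convexity gives $\|\xi(w)-\tilde\xi(w)\|=O(\epsilon^2)$. Hence
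$$|\psi_j-\tilde\psi_j|=O(\epsilon^2). \tag{3}$$

The number of eigenvalues above $t$ of the compression to $W_\tau$ is determined by the signs of $L^{O(1)}$ polynomials of degree $L^{O(1)}$ in $(\xi,t)$. This follows from Descartes' rule, applied to the shifted characteristic polynomial. Thus $\{\tilde\psi_j=s\}$ has a first-order definition with $O(1)$ variables and polynomials of that number and degree.

With a fixed number of variables, quantifier elimination increases the number and degree of the polynomials only polynomially [18, Ch. 14]. The boundary of $\{\tilde\psi_j=s\}$ therefore lies in the zero set of a nonzero polynomial of degree $L^{O(1)}$. By [19], the zero set of a nonzero polynomial of degree $g$ meets $O(g^d\eta^{1-d})$ grid cubes in a fixed ball. So, for each $s$, at most $L^{O(1)}\eta^{1-d}$ cubes have $\tilde\psi_j$ nonconstant and taking the value $s$.

The image of a cube under $\tilde\psi_j$ is an interval, and a one-point interval contains $s$ with probability zero. By (3), replacing $\tilde\psi_j$ with $\psi_j$ increases the probability that the image contains $s$ by $O(\epsilon)$. Over all cubes this adds $O(\epsilon\eta^{-d})=O(\eta^{1-d})$, which proves the bound for the piece.

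By (c), the expected total number of classes is at most
$$L^{O(1)}\sum_\tau(h_\tau/\delta)^{(d-1)/2}\le\epsilon^{-(d-1)/2}L^{O(1)}.$$
Fix an $s$ that meets this bound.

**Step 5: The cones.** For each class, lying in a piece $\tau$, choose a member $u^*$ and put $R=R(u^*)$. Write $R^2=\sum_{j=1}^ka_ja_j^T$, allowing zero vectors. Choose a nonzero subspace $W^*$ that contains the range of $R$ and every $W_{\tau'}$ with $\tau'\cap\tau\ne\emptyset$. By (b), we can take $\dim W^*=O(L^{d+2})$.

Put $\kappa=\sqrt{\epsilon/(4k)}$. For each vector $e$ of an orthonormal basis of $W^*$, form the two cones with these $a_j$ and with $b=\pm\kappa e$. Since $d\le m-1$, the total number of cones is as claimed. They satisfy (1) with the multiplier $u^*$, because
$$S(u^*)\preceq R^2+(s-\tfrac34\epsilon)I\preceq R^2-\tfrac\epsilon2I,\qquad k\,bb^T\preceq\tfrac\epsilon4I.$$

It remains to show that the cones cover $\mathbb R^n$. Take a continuous partition of unity $\chi_\tau$ on $K'$ subordinate to the pieces, and put $M(u)=\sum_\tau\chi_\tau(u)\pi_{W_\tau}$. By Step 3, $\|\Pi(u)(I-M(u))\|=O(\epsilon^5)$.

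Given $x$, apply Theorem 2 to $T-sI$ on $K'$ with $y(u)=M(u)x$. Its hypothesis holds by (T2). We obtain $u\in\Gamma_s$ with $\Pi(u)M(u)x=0$. Take $R$ and $W^*$ from a class containing $u$, and put
$$X=R\big(I-\Pi(u)M(u)\big).$$
Then $Rx=Xx$, and $X$ vanishes on $(W^*)^\perp$. By (2), $\|X\|\le\sqrt\delta+O(\epsilon^5)\le2\sqrt\delta$. For every $j$, therefore,
$$|a_j^Tx|\le\|Rx\|\le2\sqrt{\delta\dim W^*}\,\max_e|e^Tx|\le\kappa\max_e|e^Tx|.$$
The last step uses $\delta\dim W^*=O(\epsilon/L)$. So $x$ lies in one of the cones. ∎

### Proof of Theorem 3

**The plant.** Put $d=m-1\ge2$. Let $\mathbb F=\mathbb R$ if $d$ is even and $\mathbb F=\mathbb C$ if $d$ is odd, and regard $\mathbb R^{d-1}$ as a vector space over $\mathbb F$. The space of pairs $x=(t,y)\in\mathbb F\times\mathbb R^{d-1}$ has even real dimension $n_0$. Order its real coordinates so that $t$ is $x_1$ or $(x_1,x_3)$, respectively. The quadratic map
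$$H(x)=(|t|^2-\|y\|^2,\ 2\bar ty)$$
sends the unit sphere onto the unit sphere of $\mathbb R^d$. For $u\in\mathbb R^d$, define a symmetric matrix by $B(u)[x]=\|x\|^2-u\cdot H(x)$. Its least eigenvalue is $1-\|u\|$.

Let $J$ be the skew-symmetric tridiagonal matrix with ones on the superdiagonal, and let $J'=e_1e_2^T-e_2e_1^T$. For $0<\beta\le1$ and $D=\lceil\beta^{-(d-1)/2}\rceil$, set
$$A_0(u)=B(u)+J+\tfrac{1+u_1}2J'-\beta I,\qquad A(u)=A_0(u)\oplus(-B(u)-\beta I)^{\oplus D}.$$

Fix a simplex in $\mathbb R^d$ that contains the unit ball. The modes are the matrices $A(u)/\nu$ at its $m$ vertices, where $\nu=\nu(m)$ bounds $\|A(u)\|$ at these vertices for all $\beta\le1$. Take $\beta=\nu\epsilon$.

Given a state $\zeta$ with first block $x$, choose $u=H(x)/\|x\|^2$, or any unit vector if $x=0$. Then $B(u)\succeq0$ and $B(u)[x]=0$, so $\zeta^TA(u)\zeta\le-\beta\|\zeta\|^2$. Some vertex does at least as well. Thus the plant has margin $\epsilon$.

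We need three lemmas.

**Lemma 1.** *If $N$ closed convex cones cover $\mathbb R^n$, then those cones $C$ with $\operatorname{codim}(C\cap-C)<N$ already cover it.*

*Proof.* Call these cones wide and the others narrow. Let there be $N'$ narrow cones, and suppose that $x$ lies in no wide cone, so that $N'\ge1$. For each wide cone, choose a linear functional that is nonnegative on it and negative at $x$. Let $U$ be the common kernel of these functionals.

For $v\in U$ and $s>0$, the point $v+sx$ lies in no wide cone. Letting $s\to0$ shows that the narrow cones cover $U$.

For each narrow $C$, the space $U\cap C\cap-C$ has codimension at least $N'$ in $U$. A generic $N'$-dimensional subspace $G\subseteq U$ meets all these spaces trivially. Each narrow $C\cap G$ is then pointed, so some functional on $G$ is positive on it away from the origin.

Choose a nonzero vector of $G$ that is annihilated by $N'-1$ of these functionals, with its sign chosen to make the last one nonpositive. It lies in no narrow cone, a contradiction. ∎

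**Lemma 2.** *No subspace $E$ with $0\ne E\ne\mathbb R^{n_0}$ satisfies $(J+|t|^2J')x\in E$ for all unit vectors $x\in E$.*

*Proof.* For $\theta\ge0$, the matrix $J_\theta=J+\theta J'$ is skew and tridiagonal of even order, with nonzero superdiagonal entries. Hence it is invertible and has $e_1$ as a cyclic vector. Suppose that $E$ exists. For $z\perp E$, homogenizing gives the polynomial identity
$$\|x\|^2\,z^TJx=-|t|^2\,z^TJ'x\qquad(x\in E).$$

First suppose that $|t|^2$ is not a constant multiple of $\|x\|^2$ on $E$. Then $\dim E\ge2$, so $\|x\|^2$ is irreducible over $\mathbb R$, and both linear forms in the identity vanish. Thus $E$ and $E^\perp$ are invariant under $J$ and $J'$. One of them contains a vector $x$ with $J'x\ne0$. It then contains $e_1\in\operatorname{span}(J'x,J'^2x)$, and hence the whole space. This is a contradiction.

Otherwise $|t|^2=\theta\|x\|^2$ on $E$, and $E$ is invariant under $J_\theta$. The eigenvalues of $J_\theta$ are simple, so $E$ contains a plane $\ker(J_\theta^2+\omega^2I)$. The matrix $J_\theta$ exchanges vectors supported on odd coordinates with vectors supported on even coordinates. The plane therefore contains a nonzero vector supported on even coordinates.

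This vector has $t=0$, which forces $\theta=0$. Now the $J$-invariant space $E^\perp$ contains $e_1$, again a contradiction. ∎

**Lemma 3.** *Let $\beta$ be sufficiently small, and let $\Sigma$ be symmetric with least eigenvalue $1$. Suppose that every $x$ admits $u$ with $\|u\|\le1+\beta$ and $x^T\Sigma A_0(u)x\le0$. Then $\|\Sigma-I\|=O(\beta)$.*

*Proof.* Otherwise there are $\beta_j\to0$ and such matrices $\Sigma_j$ with $\|\Sigma_j-I\|/\beta_j\to\infty$. Pass to a subsequence along which orthonormal eigenbases converge and each eigenvalue of $(\Sigma_j-I)/\beta_j$ either stays bounded or tends to infinity. Let $E$ be spanned by the limiting eigenvectors of the bounded kind. Then $0\ne E\ne\mathbb R^{n_0}$. Moreover, $E$ consists exactly of the limits of sequences $x_j$ with $(\Sigma_j-I)[x_j]=O(\beta_j)$.

Take a unit vector $x\in E$ and such a sequence of unit vectors $x_j\to x$. With $\beta=\beta_j$, consider the differential inclusion
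$$\dot x\in\{A_0(u)x:\ \|u\|\le1+\beta_j,\ x^T\Sigma_jA_0(u)x\le0\}.$$
It has closed graph, nonempty compact convex values and linear growth. It therefore has a solution $x_j(s)$ on $[0,1]$ starting at $x_j$, generated by a measurable control $u_j(s)$ [20].

Along this solution, $\Sigma_j[x]$ does not increase, while $x^TA_0(u)x\ge-2\beta_j\|x\|^2$. Hence
$$e^{-4\beta_j}\le\|x_j(s)\|^2\le\Sigma_j[x_j(s)]\le1+O(\beta_j).$$

Along a further subsequence, the solutions converge uniformly and the controls converge weakly-*. By the display, the limit $x(s)$ stays on the unit sphere of $E$. Since $A_0$ is affine in $u$, the limit solves the equation with $\beta=0$ and $\|u(s)\|\le1$.

Constancy of the norm gives $B(u)[x]=0$ almost everywhere. This forces $u=H(x)$ and $B(u)x=0$, so $\dot x=(J+|t|^2J')x$. The derivative at $s=0$ lies in $E$, contradicting Lemma 2. ∎

**The count.** Let $V$ be a nondegenerate CLF with Hessian $\hat\Sigma$ at the origin, and let $N$ admissible sets cover $P$. If $N>D$ we are done, so assume $N\le D$.

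Take closures of the sets and discard those that miss the origin. The closed conic hulls $C_i$ of the rest cover $\mathbb R^n$. Let $u_i$ be the point of the simplex given by the $i$th multiplier. Scaling toward the origin gives
$$\zeta^T\hat\Sigma A(u_i)\zeta\le0\qquad(\zeta\in C_i).$$

If $\|u_i\|>1+\beta$, then $A(u_i)$ has the positive eigenvalue $\|u_i\|-1-\beta$, with an eigenspace of dimension at least $D$. The displayed form is positive definite on that eigenspace, so $\operatorname{codim}(C_i\cap-C_i)\ge D\ge N$. By Lemma 1, the cones with $\|u_i\|\le1+\beta$ cover the space.

Restrict to the first block, which is invariant. Let $\Sigma$ be the corresponding block of $\hat\Sigma$, scaled to have least eigenvalue $1$. Lemma 3 gives $\Sigma=I+O(\beta)$. Every unit vector $x$ therefore has an index $i$ with
$$\|u_i\|\le1+\beta,\qquad 1-u_i\cdot H(x)\le O(\beta).$$
These inequalities imply $\|u_i-H(x)\|^2=O(\beta)$. Thus the $u_i$ form an $O(\sqrt\beta)$-net of the unit sphere in $\mathbb R^d$, and
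$$N=\Omega\big(\beta^{-(d-1)/2}\big)=\Omega\big(\epsilon^{-(m-2)/2}\big).\qquad∎$$

### Proof of Theorem 4

One of $a(a-b)$ and $b(b-a)$ is nonpositive, so $\min_qg_q\le-\|x\|^4/8$. This proves the first claim.

For any CLF $V$, we have $\dot V_q=g_q\,\nabla V\cdot x$. Hence $\nabla V\cdot x$ does not vanish on $P\setminus\{0\}$. It has constant sign on each ray, and that sign is positive because $V>V(0)$. On an admissible set, therefore, $\lambda_1g_1+\lambda_2g_2\le0$.

By symmetry, assume $\lambda_1\ge1/2$. If $a>3b$, then
$$\lambda_1g_1+\lambda_2g_2\ge\tfrac12(a-b)^2-\tfrac18(a+b)^2>0.$$
So the admissible set lies in $\{a\le3b\}$.

Fix $y\in\{\pm1\}^k$. The slice of the set at $y$ is convex and misses the open ball $\|z\|<\sqrt{k/3}$. It thus lies in a half-space $v\cdot z\ge\sqrt{k/3}$ with $\|v\|=1$. By Hoeffding's inequality, this half-space contains at most a fraction $e^{-k/6}$ of $\{\pm1\}^k$.

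Each admissible set therefore contains at most a fraction $e^{-n/12}$ of the vertices of $P$, and at least $e^{n/12}$ sets are needed to cover them. ∎
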